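\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{A Short Proof of the Approximation Theorem for Matrix Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix rank minimization is NP-hard, and it is therefore often replaced by a
continuous problem. Zhao introduced a semidefinite model with a smoothing
parameter $\varepsilon$ and a penalty parameter $\gamma$. He proved that its
solutions approach the minimum rank solutions as $\varepsilon$, $\gamma$ and
$\gamma/\varepsilon$ tend to zero, provided that the feasible set is compact and
one of its elements minimizes both the rank and the Frobenius norm. We give a
short proof of this theorem. The limit is taken in the semidefinite constraint
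itself, and the rank is then bounded by evaluating one quadratic form. No
perturbation theory for inverses or singular values is needed. The proof uses
neither the boundedness of the feasible set nor the condition
$\gamma/\varepsilon\to0$. It also shows that, on any nonempty closed set, the
model computes the smallest rank among the elements of least Frobenius norm.
\end{abstract}

\section{Introduction}

We write $R^{m\times n}$ for the real $m\times n$ matrices and $S^n$ for the real
symmetric matrices of order $n$. The F-norm (Frobenius norm) is given by
$\|X\|_F^2=\tr(X^TX)$, and $\dist$ denotes distance in this norm. For symmetric
matrices, $A\succeq B$ ($A\succ B$) says that $A-B$ is positive semidefinite
(positive definite). We use the Schur complement criterion
\cite[Section 7.7]{HJ}: if $B\succ0$, then
$\left(\begin{smallmatrix}A&X\\X^T&B\end{smallmatrix}\right)\succeq0$ if and only
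if $A\succeq XB^{-1}X^T$, and likewise with the roles of the diagonal blocks
exchanged.

For a nonempty closed set $C\subseteq R^{m\times n}$, the rank minimization
problem is
\begin{equation}\label{rank}
r^*=\min\{\rank(X):\ X\in C\}.
\end{equation}
It occurs in control, matrix completion and distance geometry, and its best known
convex substitute is nuclear norm minimization \cite{RFP}. Another approach is to
smooth the rank function (see e.g.\ \cite{BP,HUL,MBAJ,Z}). For
$\varepsilon,\gamma>0$, Zhao \cite{Z} considered the function
\[
\phi_\varepsilon(X)=\tr\left(X(X^TX+\varepsilon I)^{-1}X^T\right)
\]
and the following model in the variables $Y\in S^m$, $Z\in S^n$ and $X$:
\begin{equation}\label{model}
\begin{array}{cl}
\text{Minimize}&\tr(Y)+\dfrac1\gamma\tr(Z)\\[8pt]
\text{s.t.}&
\begin{pmatrix}Y&X\\X^T&Z+\varepsilon I\end{pmatrix}\succeq0,\quad
\begin{pmatrix}I&X\\X^T&Z\end{pmatrix}\succeq0,\quad X\in C.
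\end{array}
\end{equation}
This is a semidefinite program when $C$ is described by linear equations and
linear matrix inequalities. Let
$(Y_{\varepsilon,\gamma},Z_{\varepsilon,\gamma},X_{\varepsilon,\gamma})$ be any
optimal solution of \eqref{model}. The main theorem of \cite{Z} is the following.

\textbf{Theorem 1.1} (Zhao \cite[Theorem 3.1]{Z})\textbf{.}
\emph{Assume that $C$ is compact and that some $X^*\in C$ minimizes both the rank
and the F-norm over $C$. Then
$\tr(Y_{\varepsilon,\gamma})\le\phi_\varepsilon(X^*)\le\rank(X^*)=r^*$ whenever
$\varepsilon,\gamma>0$. If $(\varepsilon,\gamma)\to0$ and
$\gamma/\varepsilon\to0$, then $\tr(Y_{\varepsilon,\gamma})\to r^*$,
$\tr(Z_{\varepsilon,\gamma})\to\|X^*\|_F^2$, and the distance from
$X_{\varepsilon,\gamma}$ to the solution set of \eqref{rank} tends to zero.}

The only earlier proof known to us is Zhao's. (Our references and comparisons are
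to the arXiv version of \cite{Z}.) It eliminates $Y$ through the formula
$Y=X(Z+\varepsilon I)^{-1}X^T$ and compares $\tr(Y)$ with $\phi_\varepsilon(X)$
by a Neumann series. The inverses involved can have norm $1/\varepsilon$, which is
why $\gamma/\varepsilon\to0$ is assumed. The proof then applies a separate lemma
on the joint lower semicontinuity of $\phi_\varepsilon(X)$ at $\varepsilon=0$,
which rests on the continuity of singular values.

In this paper we keep $Y$ as a variable. The optimal triples stay bounded and the
positive semidefinite cone is closed, so the constraints survive in the limit.
There the penalty forces $Z=X^TX$, and the first constraint gives
$\rank(X)\le\tr(Y)$ directly. This removes both the series estimate and the
semicontinuity lemma, and it proves the theorem under weaker assumptions.

The ingredients are elementary and have precedents. The bound
$\phi_\varepsilon\le\rank$ and the comparison with a feasible point built from
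$X^*$ are Zhao's \cite[Theorem 2.1 and (3.7)--(3.10)]{Z}; both are proved again
below. Lemma 2.1(ii) can also be read off from Albert's Schur complement
criterion with pseudoinverses \cite{A}. Other descriptions of the rank by the
trace of an auxiliary matrix appear in \cite{DSY} and
\cite[Proposition 2]{BCP}. Passing to a limit point is the usual way to analyze a
penalty method \cite{L}, and Shen and Mitchell \cite[Section 4]{SM} invoke that
theory for a different model of rank minimization. Our contribution is the
observation that this direct argument applies to \eqref{model}.

Section 2 contains the one lemma that we need, together with its consequence for
the minimization of $\phi_\varepsilon$. Theorem 1.1 is proved, in a more general
form, in Section 3. Section 4 summarizes the results.

\section{Generic bounds for the rank}

We first bound the rank from below and from above by traces. The set $C$ plays no
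role in these bounds.

\textbf{Lemma 2.1.} \emph{Let $X\in R^{m\times n}$.}

(i) \emph{$\phi_\varepsilon(X)\le\rank(X)$ for every $\varepsilon>0$.}

(ii) \emph{If $Y\in S^m$ and
$\begin{pmatrix}Y&X\\X^T&X^TX\end{pmatrix}\succeq0$, then $\rank(X)\le\tr(Y)$.}

\emph{Proof.} (i) The number
$\phi_\varepsilon(X)=\tr((X^TX+\varepsilon I)^{-1}X^TX)$ is the sum of
$\lambda/(\lambda+\varepsilon)<1$ over the $\rank(X)$ positive eigenvalues
$\lambda$ of $X^TX$.

(ii) For a unit vector $u=Xv$ in the range of $X$,
\[
0\le\begin{pmatrix}u\\-v\end{pmatrix}^T
\begin{pmatrix}Y&X\\X^T&X^TX\end{pmatrix}
\begin{pmatrix}u\\-v\end{pmatrix}
=u^TYu-2u^Tu+u^Tu=u^TYu-1.
\]
Compute $\tr(Y)$ in an orthonormal basis of $R^m$ whose first $\rank(X)$ vectors
span the range of $X$. Each of these vectors contributes at least $1$, and the
others contribute at least $0$ because $Y\succeq0$. \hfill$\square$

The lemma gives at once Zhao's other convergence result \cite[Theorem 2.6]{Z}. We
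include it for completeness; Section 3 does not use it.

\textbf{Corollary 2.2.} \emph{For each $\varepsilon>0$, let $X_\varepsilon$
minimize $\phi_\varepsilon$ over $C$. Then
$\phi_\varepsilon(X_\varepsilon)\le r^*$. If $C$ is compact, then as
$\varepsilon\to0$ we have $\phi_\varepsilon(X_\varepsilon)\to r^*$, and every
accumulation point of $X_\varepsilon$ solves \eqref{rank}.}

\emph{Proof.} Put
$Y_\varepsilon=X_\varepsilon(X_\varepsilon^TX_\varepsilon+\varepsilon I)^{-1}
X_\varepsilon^T\succeq0$. Lemma 2.1(i), applied to a solution of \eqref{rank},
gives $\tr(Y_\varepsilon)=\phi_\varepsilon(X_\varepsilon)\le r^*$. So the pairs
$(Y_\varepsilon,X_\varepsilon)$ are bounded when $C$ is compact. They satisfy
$\left(\begin{smallmatrix}Y_\varepsilon&X_\varepsilon\\
X_\varepsilon^T&X_\varepsilon^TX_\varepsilon+\varepsilon I
\end{smallmatrix}\right)\succeq0$. By Lemma 2.1(ii), each of their accumulation
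points $(Y_0,X_0)$ as $\varepsilon\to0$ has
$r^*\le\rank(X_0)\le\tr(Y_0)\le r^*$, and the assertions follow.
\hfill$\square$

\section{Convergence of the approximation problem (\ref{model})}

Let $C_F$ be the set of elements of $C$ with the least F-norm. It is nonempty
because $C$ is nonempty and closed. Define
\[
r=\min\{\rank(X):\ X\in C_F\},\qquad
C_F^*=\{X\in C_F:\ \rank(X)=r\}.
\]
Under the hypothesis of Theorem 1.1 we have $r=r^*$ and $X^*\in C_F^*$, and every
element of $C_F^*$ solves \eqref{rank}. Hence the next result contains
Theorem 1.1.

\textbf{Theorem 3.1.} \emph{Let $C\subseteq R^{m\times n}$ be nonempty and closed,
and let $X^*\in C_F^*$. Then
$\tr(Y_{\varepsilon,\gamma})\le\phi_\varepsilon(X^*)\le r$ for all
$\varepsilon,\gamma>0$. As $(\varepsilon,\gamma)\to0$ in any manner,
\[
\tr(Y_{\varepsilon,\gamma})\to r,\qquad
\tr(Z_{\varepsilon,\gamma})\to\|X^*\|_F^2,\qquad
\dist(X_{\varepsilon,\gamma},C_F^*)\to0.
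\]}

\emph{Proof.} The matrix constraints of \eqref{model} say that $Z\succeq X^TX$
and $Y\succeq X(Z+\varepsilon I)^{-1}X^T$. Taking $X=X^*$ with equality in both
gives a feasible point. Thus an optimal solution $(Y,Z,X)$ satisfies
\begin{equation}\label{compare}
\tr(Y)+\frac1\gamma\left(\tr(Z)-\|X^*\|_F^2\right)\le\phi_\varepsilon(X^*).
\end{equation}
Both terms on the left are nonnegative, since $Y\succeq0$ and
$\tr(Z)\ge\|X\|_F^2\ge\|X^*\|_F^2$. With Lemma 2.1(i), this gives
\begin{equation}\label{bounds}
\tr(Y)\le\phi_\varepsilon(X^*)\le r,\qquad
\|X^*\|_F^2\le\|X\|_F^2\le\tr(Z)\le\|X^*\|_F^2+\gamma r.
\end{equation}
This proves the first assertion and the limit of $\tr(Z_{\varepsilon,\gamma})$.

As $Y,Z\succeq0$, \eqref{bounds} also bounds the optimal solutions uniformly for
$\gamma\le1$. So every sequence $(\varepsilon_k,\gamma_k)\to0$ has a subsequence
along which they converge, say to $(Y_0,Z_0,X_0)$ with $X_0\in C$. By
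\eqref{bounds}, $\tr(Z_0)=\|X_0\|_F^2=\|X^*\|_F^2$. Hence $X_0\in C_F$, and the
positive semidefinite matrix $Z_0-X_0^TX_0$ has trace zero, so it vanishes. In
the limit, the first constraint of \eqref{model} therefore reads
\[
\begin{pmatrix}Y_0&X_0\\X_0^T&X_0^TX_0\end{pmatrix}\succeq0.
\]
The definition of $r$, Lemma 2.1(ii) and \eqref{bounds} now give, in this order,
\[
r\le\rank(X_0)\le\tr(Y_0)\le r.
\]
Thus $\tr(Y_0)=r$ and $X_0\in C_F^*$. Since the sequence
$(\varepsilon_k,\gamma_k)$ was arbitrary, the other two limits follow.
\hfill$\square$

The same estimate shows that \eqref{model} always has an optimal solution. For
fixed $\varepsilon$ and $\gamma$, the feasible points satisfying \eqref{compare}
form a nonempty closed level set of the objective. All of them satisfy
\eqref{bounds}, so this set is compact.

Theorem 3.1 covers unbounded sets, such as affine subspaces and their
intersections with the positive semidefinite cone. It also tells us exactly when
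the model returns the minimum rank.

\textbf{Corollary 3.2.} \emph{Let $C$ be nonempty and closed, and let
$X^*\in C_F^*$.}

(i) \emph{There is a $\delta>0$ such that
$\lceil\tr(Y_{\varepsilon,\gamma})\rceil=r$ for all
$\varepsilon,\gamma\in(0,\delta]$.}

(ii) \emph{$\tr(Y_{\varepsilon,\gamma})\to r^*$ as $(\varepsilon,\gamma)\to0$ if
and only if some element of $C$ minimizes both the rank and the F-norm over $C$.}

(iii) \emph{If $C$ is convex, then
$\|X_{\varepsilon,\gamma}-X^*\|_F^2\le\gamma r$ for all $\varepsilon,\gamma>0$.}

\emph{Proof.} By Theorem 3.1, $r-1<\tr(Y_{\varepsilon,\gamma})\le r$ for all small
$\varepsilon$ and $\gamma$, which is (i). Each of the two conditions in (ii) is
equivalent to $r=r^*$. If $C$ is convex, then $X^*$ is the projection of $0$ onto
$C$, so $\tr((X^*)^T(X-X^*))\ge0$ for all $X\in C$. Hence
$\|X-X^*\|_F^2\le\|X\|_F^2-\|X^*\|_F^2$, and (iii) follows from \eqref{bounds}.
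\hfill$\square$

For example, the set $C=\{\operatorname{diag}(t,1-t):\ 0\le t\le1\}$ has $r^*=1$,
whereas $X_{\varepsilon,\gamma}\to\frac12I$ and
$\tr(Y_{\varepsilon,\gamma})\to2$.

\section{Conclusions}

Zhao's approximation theorem follows from one comparison of objective values, a
convergent subsequence, and one evaluation of a quadratic form. Two of its
assumptions, the boundedness of $C$ and the condition $\gamma/\varepsilon\to0$,
are unnecessary. The remaining assumption, that some minimum rank element has the
least F-norm, is necessary as well as sufficient for
$\tr(Y_{\varepsilon,\gamma})$ to converge to the minimum rank.

\end{document}
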